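# A short proof of the linear optimality equations for interference models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng [*Ann. Statist.* **43** (2015) 501–518] characterized the universally optimal approximate designs under the interference model by linear equations in the sequence proportions. A short, self-contained proof is given here for every block size, number of treatments and within-block covariance matrix. A Pythagorean identity yields the equations, and a nearest point argument shows that they have a solution. The proof needs no theory of symmetric designs, no concavity of the Schur complement and no nonsingularity of the nuisance information matrix. It therefore covers the undirectional model, and any number of sets of neighbor effects, at the same time.

## 1. Introduction

In a field trial, the yield of a plot may respond to the treatments on the adjacent plots as well as to its own. For blocks without guard plots, optimal designs under such interference were obtained by Kunert and Martin (2000) and Kunert and Mersmann (2011). Zheng (2015, Theorem 3) then described all universally optimal approximate designs, symmetric or not, as the solutions of a linear system. The prototype is the system of Kushner (1997) for crossover designs. Related characterizations were later given by Zheng, Ai and Li (2017), Hedayat, Xu and Zheng (2017), Kong, Yuan and Zheng (2021) and Kong, Zhang and Zheng (2022).

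Zheng's proof has several stages. It reduces the problem to symmetric designs by concavity of the Schur complement, proves two positive definiteness lemmas, computes the information matrix of a symmetric design, and establishes a minimax theorem. An arbitrary optimal design is then mixed with a symmetric one. Kushner's analysis of equality in the concavity inequality gives two identities among Moore–Penrose inverses, from which a nonsingular matrix is cancelled. A further argument locates the support. Hedayat, Xu and Zheng (2017) take the same route. Kong, Zhang and Zheng (2022, Remark 3.2) point out that the method depends on positive definiteness, and for their model they classify the sequences where this fails.

This paper replaces that chain by two short lemmas. The first writes the gap between the trace of the information matrix and its upper bound as a sum of two nonnegative terms. One term gives the support condition and the other gives the nuisance equation, with no comparison to a second design. The second lemma shows that the smallest possible residual of the equations is zero. Only elementary linear algebra is used, and no design-theoretic result is quoted.

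Consider $n$ blocks of size $k\ge3$ and $t\ge2$ treatments. If design $d$ puts treatment $d(i,j)$ on plot $j$ of block $i$, the model is

$$
Y_{dij}=\mu+\beta_i+\tau_{d(i,j)}+\lambda_{d(i,j-1)}+\rho_{d(i,j+1)}+\varepsilon_{ij}. \tag{1}
$$

The $\lambda$ term is absent for $j=1$, and the $\rho$ term for $j=k$. The errors have mean zero and covariance $I_n\otimes\Sigma$, where $\Sigma$ is any positive definite matrix. The direct effects $\tau$ are the parameters of interest.

Write $1_m$ for the vector of $m$ ones, $J_m=1_m1_m'$, $B_m=I_m-J_m/m$, and $\|\cdot\|$ for the Frobenius norm. Let $\mathcal S=\{1,\dots,t\}^k$ be the set of treatment sequences. For $s\in\mathcal S$, let $T_s$ be its $k\times t$ plot–treatment incidence matrix. The neighbor effects have design matrix

$$
N_s=(H_1T_s\mid\cdots\mid H_hT_s),
$$

where, for model (1), $h=2$, $H_1=H$, $H_2=H'$ and $H=(\mathbb I_{i=j+1})_{1\le i,j\le k}$. Lemmas 1 and 2 and Theorem 1 hold for arbitrary $k\times k$ matrices $H_1,\dots,H_h$.

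Block effects are eliminated by

$$
\tilde B=\Sigma^{-1}-\Sigma^{-1}J_k\Sigma^{-1}/(1_k'\Sigma^{-1}1_k),
$$

which is nonnegative definite with null space spanned by $1_k$. Put

$$
E_{s00}=T_s'\tilde BT_s,\qquad E_{s10}=E_{s01}'=N_s'\tilde BT_s,\qquad E_{s11}=N_s'\tilde BN_s.
$$

A *measure* is a probability vector $\xi=(p_s,s\in\mathcal S)$, giving the proportion of blocks that receive each sequence. With $E_{\xi ij}=\sum_sp_sE_{sij}$, its information matrix for $\tau$, per block, is

$$
C_\xi=E_{\xi00}-E_{\xi01}E_{\xi11}^-E_{\xi10}.
$$

Following Kiefer (1975), $\xi$ is *universally optimal* if it maximizes $\Phi(C_\xi)$ for every real function $\Phi$, defined on the nonnegative definite $t\times t$ matrices with zero row sums, that has these properties:

- (C.1) concavity;
- (C.2) invariance under $C\mapsto S'CS$ for permutation matrices $S$;
- (C.3) monotonicity along rays: $\Phi(aC)\le\Phi(bC)$ for $0<a\le b$.

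Condition (C.3) extends to $a=0$, since $\Phi(C)\ge\Phi(C/2)\ge[\Phi(0)+\Phi(C)]/2$. Criteria that take the value $-\infty$ are also covered below, provided (C.3) is understood to include $a=0$.

Section 2 contains the two lemmas, and Section 3 deduces the theorem. Section 4 specializes it to other models, and Section 5 gives an example.

## 2. Adjusted incidence matrix

For $s\in\mathcal S$ and $x\in\mathbb R^h$, define

$$
Z_s(x)=\Bigl(T_s+\sum_{j=1}^hx_jH_jT_s\Bigr)B_t=T_sB_t+N_s(x\otimes B_t),
$$

$$
q_s(x)=\|\tilde B^{1/2}Z_s(x)\|^2,\qquad r(x)=\max_{s\in\mathcal S}q_s(x).
$$

For model (1), these are the functions $q_s$ and $r$ of Zheng (2015). The minimum of $r$ is attained, because $\sqrt{r(x)}$ is a norm of the tuple $(\tilde B^{1/2}Z_s(x))_{s\in\mathcal S}$, which ranges over a finite-dimensional affine space. Fix any minimizer $x^*$ and set

$$
y^*=r(x^*),\qquad \mathcal T=\{s:q_s(x^*)=y^*\},\qquad Z_s=Z_s(x^*),\qquad C^*=\frac{y^*B_t}{t-1}.
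$$

Two simple facts will be used. First, $T_s1_t=1_k$ and $\tilde B^{1/2}1_k=0$, so

$$
\tilde B^{1/2}Z_s=\tilde B^{1/2}[T_s+N_s(x^*\otimes B_t)]. \tag{2}
$$

Second, a $t\times t$ matrix $M$ with $S'MS=M$ for all permutation matrices $S$ is a combination of $I_t$ and $J_t$. If also $M1_t=0$, then

$$
M=\operatorname{tr}(M)B_t/(t-1). \tag{3}
$$

**Lemma 1.** *For every measure $\xi$, the matrix $C_\xi$ is nonnegative definite with zero row sums, and $\operatorname{tr}(C_\xi)\le y^*$. Equality holds if and only if*

$$
p_s=0\ \text{ for all } s\notin\mathcal T\qquad\text{and}\qquad\sum_sp_sN_s'\tilde BZ_s=0. \tag{4}
$$

*In that case,*

$$
C_\xi=\sum_sp_sT_s'\tilde BZ_s=\sum_sp_sZ_s'\tilde BZ_s. \tag{5}
$$

*Proof.* Stack the matrices $\sqrt{p_s}\,\tilde B^{1/2}T_s$, $s\in\mathcal S$, vertically to form $T$. Form $N$ and $Z$ from $N_s$ and $Z_s$ in the same way. Let $P=N(N'N)^-N'$ be the orthogonal projector onto the column space of $N$, so that $C_\xi=T'(I-P)T$ by definition. By (2), the columns of $Z-T$ lie in that space. Hence

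$$
C_\xi=T'(I-P)Z=Z'(I-P)Z. \tag{6}
$$

This matrix is nonnegative definite, and it has zero row sums since $Z1_t=0$. Taking traces gives

$$
y^*-\operatorname{tr}(C_\xi)=\sum_sp_s[y^*-q_s(x^*)]+\|PZ\|^2. \tag{7}
$$

Both terms on the right are nonnegative. The first vanishes exactly when $\xi$ is supported on $\mathcal T$, and the second exactly when $N'Z=0$. These are the conditions (4). When $PZ=0$, (6) becomes (5). $\square$

**Lemma 2.** *There is a measure $\xi$ with $C_\xi=C^*$.*

*Proof.* For $s\in\mathcal T$, consider the residual

$$
D_s=\begin{pmatrix}Z_s'\tilde BZ_s-C^*\\ N_s'\tilde BZ_s\end{pmatrix},
$$

a column of $h+1$ blocks of size $t\times t$. Every block has zero row sums, and the top block has trace zero. Let $D$ be the unique point of least norm in the convex hull $K$ of $\{D_s:s\in\mathcal T\}$. It suffices to show that $D=0$. Indeed, weights on $\mathcal T$ with $\sum_sp_sD_s=0$ satisfy (4), and then (5) gives $C_\xi=C^*$.

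Relabeling the treatments multiplies $T_s$ on the right by a permutation matrix $S$. It does the same to each $H_jT_s$ and, since $SB_t=B_tS$, to $Z_s$. It therefore permutes $\mathcal T$ and replaces each block $M$ of $D_s$ by $S'MS$. This blockwise conjugation maps $K$ onto itself and preserves the norm, so it fixes $D$. Applying (3) to each block, we get

$$
D=\begin{pmatrix}0\\ z\otimes B_t\end{pmatrix}\qquad\text{for some }z\in\mathbb R^h.
$$

Let $s\in\mathcal T$. No point of the segment from $D$ to $D_s$ has smaller norm than $D$, so $\operatorname{tr}(D'D_s)\ge\|D\|^2$. Since $Z_s(x^*-\epsilon z)=Z_s-\epsilon N_s(z\otimes B_t)$, we have, as $\epsilon\downarrow0$,

$$
q_s(x^*-\epsilon z)=y^*-2\epsilon\operatorname{tr}(D'D_s)+O(\epsilon^2)\le y^*-2\epsilon\|D\|^2+O(\epsilon^2).
$$

For $s\notin\mathcal T$, continuity gives $q_s(x^*-\epsilon z)<y^*$ when $\epsilon$ is small. Thus $D\ne0$ would imply $r(x^*-\epsilon z)<y^*$ for small $\epsilon>0$, contrary to the choice of $x^*$. $\square$

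**Remark 1.** The quadratics $q_s$ and their minimax point originate with Kushner (1997). The inequality in Lemma 1 is the trace bound used by him, by Kunert and Martin (2000) and by Zheng (2015). Identity (6) is the least squares fact behind the extremal representation of information matrices (Gaffke, 1987), which Bailey and Druilhet (2014) apply to symmetric designs. Reading optimality conditions from equality in a dual bound is familiar from Pukelsheim (1980).

In Lemma 2, the least-norm point is borrowed from the classical construction of a descent direction for a maximum of smooth functions (Dem'yanov and Malozemov, 1974). Zheng (2015, Theorem 2) also argues by descent, using the convex hull of the gradients $\nabla q_s(x^*)$. Here the construction is applied to the matrix residuals themselves, and uniqueness of the least-norm point supplies the symmetry.

## 3. The linear equations system: Necessity and sufficiency

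For model (1), the equivalence of (i) and (iii) below is Theorem 3 of Zheng (2015).

**Theorem 1.** *For a measure $\xi=(p_s,s\in\mathcal S)$, the following are equivalent.*

(i) *$\xi$ is universally optimal.*

(ii) *$C_\xi=y^*B_t/(t-1)$.*

(iii) *The proportions satisfy*

$$
\sum_{s\in\mathcal T}p_s[E_{s00}+E_{s01}(x^*\otimes B_t)]=y^*B_t/(t-1), \tag{8}
$$

$$
\sum_{s\in\mathcal T}p_s[E_{s10}+E_{s11}(x^*\otimes B_t)]=0, \tag{9}
$$

$$
\sum_{s\notin\mathcal T}p_s=0. \tag{10}
$$

*Proof.* (ii) $\Leftrightarrow$ (iii). By (2), the brackets in (8) and (9) equal $T_s'\tilde BZ_s$ and $N_s'\tilde BZ_s$. By Lemma 1, equations (9) and (10) together are equivalent to $\operatorname{tr}(C_\xi)=y^*$, and when they hold the left side of (8) is $C_\xi$. Since $\operatorname{tr}(C^*)=y^*$, both implications follow.

(ii) $\Rightarrow$ (i). We use Kiefer's (1975) averaging argument. For any measure $\eta$, (3) shows that the average of $S'C_\eta S$ over all permutation matrices is $\operatorname{tr}(C_\eta)B_t/(t-1)$. By (C.1)–(C.3) and Lemma 1,

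$$
\Phi(C_\eta)\le\Phi\bigl(\operatorname{tr}(C_\eta)B_t/(t-1)\bigr)\le\Phi(C^*).
$$

(i) $\Rightarrow$ (ii). The $E$-criterion $\Phi(C)=\min\{v'Cv:v'1_t=0,\ v'v=1\}$ satisfies (C.1)–(C.3). By Lemma 2, $\Phi(C_\xi)\ge\Phi(C^*)=y^*/(t-1)$. As $C_\xi1_t=0$, this says that $C_\xi-C^*$ is nonnegative definite. Its trace is at most zero by Lemma 1, so $C_\xi=C^*$. $\square$

Zheng defines $y^*$ as a maximin value and $x^*$ as the unique minimizer of $r$. The next proposition, which was not needed above, confirms that his constants are the ones in Theorem 1.

**Proposition 1.** (i) *$y^*=\max_\xi\min_x\sum_sp_sq_s(x)$.* (ii) *Under model (1), each $q_s$ is strictly convex. Hence so is $r$, and $x^*$ is unique.*

*Proof.* (i) Taking $x=x^*$ shows that each minimum is at most $y^*$. For the measure of Lemma 2, the stacked matrices satisfy $N'Z=0$ and $\|Z\|^2=y^*$. Therefore $\sum_sp_sq_s(x^*+z)=\|Z+N(z\otimes B_t)\|^2\ge y^*$ for all $z$.

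(ii) Let $u_1,\dots,u_k$ be the rows of $T_sB_t$. They have a common nonzero length, and all their entries are congruent to $-1/t$ modulo 1. Suppose the quadratic part of $q_s$ vanishes at some $x\neq0$. Then all rows of $(x_1H+x_2H')T_sB_t$ are equal. Rows $1$, $2$ and $k$ give

$$
x_2u_2=x_1u_1+x_2u_3=x_1u_{k-1}.
$$

Comparing the lengths of the outer terms gives $|x_1|=|x_2|$, and so $u_2-u_3=\pm u_1$. This is impossible, since the left side has integer entries and the right side does not. $\square$

**Remark 2.** The proof of (i) $\Rightarrow$ (ii) uses a single criterion. Thus every $E$-optimal measure is universally optimal.

## 4. Undirectional and other interference models

The undirectional model is (1) with $\lambda=\rho$. It corresponds to $h=1$ and $H_1=H+H'$, so $x^*$ is a scalar and $x^*\otimes B_t=x^*B_t$. With this choice, Theorem 1 is Theorem 4 of Zheng (2015).

Other choices of the $H_j$ need no further argument either.

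- Circular blocks correspond to $H_1=G$ and $H_2=G'$, where $G$ is the cyclic shift matrix.
- Total effects in circular blocks correspond to $H_1=G-I_k$ and $H_2=G'-I_k$. This gives the equations in Theorem 3.4 of Kong, Zhang and Zheng (2022), without separate treatment of the sequences for which $q_s$ is not strictly convex.
- The two-dimensional model of Hedayat, Xu and Zheng (2017) corresponds to $h=1$, with $H_1$ the adjacency matrix of a rectangular grid.

## 5. Example

Take model (1) with $k=4$, $t=2$ and $\Sigma=I_4$. Encode a sequence by $v\in\{1,-1\}^4$, so that $T_s=(1_41_2'+va')/2$ with $a=(1,-1)'$. Then $Z_s(0)=va'/2$ and $q_s(0)=2-(1_4'v)^2/8$. The maximum value 2 is attained by the six balanced sequences. For these, with $g=v_1v_2+v_2v_3+v_3v_4$,

$$
T_s'\tilde BZ_s(0)=2B_2,\qquad N_s'\tilde BZ_s(0)=\frac14\begin{pmatrix}(ga-v_11_2)a'\\ (ga-v_41_2)a'\end{pmatrix}.
$$

The second matrix averages to zero over $(1\,1\,2\,2)$, $(2\,2\,1\,1)$, $(1\,2\,2\,1)$ and $(2\,1\,1\,2)$. The average of the four corresponding quadratics is therefore minimized at $0$, which gives $x^*=0$ and $y^*=2$.

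By Theorem 1, the universally optimal measures are exactly the distributions on balanced sequences under which $v_1$, $v_4$ and $g$ have mean zero. Write $p_{\langle s\rangle}$ for the total weight of the relabelings of $s$. The condition on $g$ then reads $p_{\langle1122\rangle}=3p_{\langle1212\rangle}+p_{\langle1221\rangle}$, in agreement with the condition for pseudo symmetric designs in Section 6 of Zheng (2015).

## References

Bailey, R. A. and Druilhet, P. (2014). Optimal cross-over designs for full interaction models. *Ann. Statist.* **42** 2282–2300.

Dem'yanov, V. F. and Malozemov, V. N. (1974). *Introduction to Minimax*. Wiley, New York.

Gaffke, N. (1987). Further characterizations of design optimality and admissibility for partial parameter estimation in linear regression. *Ann. Statist.* **15** 942–957.

Hedayat, A. S., Xu, H. and Zheng, W. (2017). Universally optimal designs for the two-dimensional interference model. arXiv:1705.08074.

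Kiefer, J. (1975). Construction and optimality of generalized Youden designs. In *A Survey of Statistical Design and Linear Models* (J. N. Srivastava, ed.) 333–353. North-Holland, Amsterdam.

Kong, X., Yuan, M. and Zheng, W. (2021). Approximate and exact designs for total effects. *Ann. Statist.* **49** 1594–1625.

Kong, X., Zhang, X. and Zheng, W. (2022). Circular designs for total effects under interference models. arXiv:2206.00521. Numbering follows the June 2022 version, titled "Optimal and efficient circular designs with neighboring effects."

Kunert, J. and Martin, R. J. (2000). On the determination of optimal designs for an interference model. *Ann. Statist.* **28** 1728–1742.

Kunert, J. and Mersmann, S. (2011). Optimal designs for an interference model. *J. Statist. Plann. Inference* **141** 1623–1632.

Kushner, H. B. (1997). Optimal repeated measurements designs: The linear optimality equations. *Ann. Statist.* **25** 2328–2344.

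Pukelsheim, F. (1980). On linear regression designs which maximize information. *J. Statist. Plann. Inference* **4** 339–364.

Zheng, W. (2015). Universally optimal designs for two interference models. *Ann. Statist.* **43** 501–518. arXiv:1405.6257.

Zheng, W., Ai, M. and Li, K. (2017). Identification of universally optimal circular designs for the interference model. *Ann. Statist.* **45** 1462–1487.
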